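# OPTIMAL ERROR BOUNDS FOR TRIANGULAR SPLITTING METHODS WITHOUT FILL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The positive definite and semi-definite splitting (PPS) method of Huang and Ma needs only substitutions when both parts of the splitting are triangular. We determine how far iterations of this kind can be improved. We consider all schemes, started from zero, whose half-steps solve triangular systems without fill. Their coefficient matrices are arbitrary, subject to a bound $C$ on their norms and on the inverses of the triangular ones. The ordering may change at every half-step but may not depend on the right-hand side.

Given a segment in the open right half-plane, a number $k$ of half-steps and a large $C$, we construct sparse normal matrices with spectrum in the segment. For them we find, to any prescribed accuracy, the least mean-square relative error over coordinate right-hand sides. If $Q$ is the Chebyshev factor of the segment, this error is of order $s^k$, where $s\ln(1/s)=|Q|^2(1-s)$, and SOR attains it. If an ordering alternates with its reverse, it is of order $(\cos\varphi)^k$, where $\varphi\cot\varphi=|Q|^2$. The PPS formula with a possibly complex shift and a diagonal momentum term attains this value. As a consequence, and with no norm restriction, for every $\kappa>1$ there are Hermitian matrices with spectrum in $[1,\kappa]$ for which every no-fill Cholesky-type preconditioner, in every ordering, leaves a condition number above $\kappa/9$.

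**Key words:** Linear systems, Splitting method, Triangular matrix, Incomplete factorization, Lower bound, Ramanujan graph.

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n,\tag{1.1}$$

where $A$ is sparse and positive definite, in the sense that $A+A^*$ is Hermitian positive definite. Semi-definiteness is understood in the same way.

Extending the Hermitian and skew-Hermitian splitting (HSS) method [2] and its triangular variant [1], Huang and Ma [10] proposed the PPS iteration

$$(\alpha I+M)x^{(t)}=(\alpha I-N)x^{(t-1)}+b,\qquad(\alpha I+N)x^{(t+1)}=(\alpha I-M)x^{(t)}+b,\tag{1.2}$$

where $t=1,3,5,\dots$ and superscripts count half-steps. Here $A=M+N$, with $M$ positive definite and $N$ positive semi-definite. They proved convergence for every $\alpha>0$. Since $N$ need not be skew-Hermitian, both parts can now be triangular. Their Example 4.1 uses such a splitting for

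$$A=10I+(1-\mathrm i)\,\mathrm{tridiag}(-1,0,1),\tag{1.3}$$

and it has the shortest running times in their comparison. We ask how much more could be gained from better entries, shifts, orderings and acceleration, while keeping every solve triangular and free of fill.

Lower bounds that count matrix-vector products [14], including the recent ones in [4, 6], do not answer this question. A triangular solve is not a polynomial in $A$, and the classical tridiagonal hard instances are solved exactly by two bidiagonal solves. On model grid problems, modified factorizations without fill reduce the condition number to the order of its square root [8]. Young [19] found the optimal SOR parameter for consistently ordered matrices, and Varga [18] compared SOR with polynomial acceleration. Worst-case rates of SOR and cyclic coordinate descent were studied in [15, 17], and the effect of reordering in [16]. In these relaxation methods, the off-diagonal entries of the triangular matrix are those of $A$. We know of no earlier lower bound in which both the entries and the orderings are free.

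We prove such a bound for schemes with bounded coefficient matrices, bounded triangular inverses, and orderings independent of $b$. On suitable analogues of (1.3), which depend on the norm bound and the number of half-steps, a half-step is worth at most two Chebyshev steps. If an ordering alternates with its reverse, as in the example of Huang and Ma, it is worth at most $3/2$ Chebyshev steps. In both cases we find the exact limiting error and an iteration that attains it.

Several ideas are borrowed. Decay of inverses of sparse matrices is proved as in [5]. Walk sums for Gaussian message passing appear in [13], and reductions to trees give optimality results for first-order estimation methods in [3]. The fact that periodic words have the most subsequences is due to Hirschberg and Régnier [9].

We write $\|\cdot\|$ for the 2-norm, $e_v$ for a coordinate vector, $x^\star=A^{-1}b$, and $\mathrm i=\sqrt{-1}$. The girth of a graph is the length of its shortest cycle. A walk $(v_0,\dots,v_m)$ has length $m$, and it is *reduced* if $v_{i-1}\ne v_{i+1}$ for all $i$.

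Section 2 defines the matrices and schemes and proves the lower bound. Section 3 gives two iterations that attain it. Section 4 treats a real nonsymmetric example and a Hermitian one.

## 2. The Lower Bound for Triangular Splitting Methods

Fix distinct numbers $\lambda_1,\lambda_2$ with positive real parts. Using principal square roots, put

$$\gamma=\frac{(\sqrt{\lambda_1}+\sqrt{\lambda_2})^2}{4},\qquad Q=\frac{\sqrt{\lambda_2}-\sqrt{\lambda_1}}{\sqrt{\lambda_2}+\sqrt{\lambda_1}},\qquad\theta=|Q|^2\in(0,1).$$

The Chebyshev iteration for the segment $[\lambda_1,\lambda_2]$ has convergence factor $|Q|$. Constants in $O(\cdot)$ depend only on $\lambda_1,\lambda_2$.

We use two published results.

* (Lubotzky, Phillips and Sarnak [11].) If $d-1$ is a prime congruent to $1$ modulo $4$, there are simple $d$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, apart from the simple eigenvalue $d$, have modulus at most $2\sqrt{d-1}$.
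* (Greaves, Mohar and O [7], by the method of [12].) Every finite connected $d$-regular graph, $d\ge2$, carries a real skew-symmetric matrix $K$, with entries $\pm1$ on the edges and $0$ elsewhere, such that $\|K\|\le2\sqrt{d-1}$.

Take a graph from the first result and a matrix $K$ from the second. Set

$$X=\mathrm iK,\qquad q=\frac{Q}{\sqrt{d-1}},\qquad A=\gamma\big[(1+Q^2)I-qX\big].\tag{2.1}$$

We call $A$ a *test matrix* and speak of its degree and girth. Like (1.3), it is a combination of $I$ and a skew adjacency matrix. It is normal, and its spectrum lies in $[\lambda_1,\lambda_2]$ because $\gamma(1-Q)^2=\lambda_1$ and $\gamma(1+Q)^2=\lambda_2$. Hence it is positive definite. It is non-Hermitian unless both $\lambda_1$ and $\lambda_2$ are real.

An *ordering* is an integer-valued function $\pi$ on the $n$ vertices. Its level sets are its blocks, and it is *$\delta$-fine* if each block has at most $\delta n$ vertices. Ordinary orderings are the injective ones, and they are $\delta$-fine when $n\ge1/\delta$. A sequence of orderings is *alternating* if $\pi_{t+1}=-\pi_t$ for all $t$.

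A matrix $T$ is *$\pi$-triangular* if $T_{ij}=0$ whenever $\pi(i)<\pi(j)$. Its inverse then has the same property. A matrix has *no fill* if its off-diagonal entries vanish wherever those of $A$ do.

Given orderings $\pi_1,\dots,\pi_k$ and $C\ge1$, let $\mathcal X(b)$ be the set of all vectors $x^{(k)}$ obtainable from

$$T_tx^{(t)}=D_tb+\sum_{j=1}^{t-1}B_{tj}x^{(j)},\qquad t=1,\dots,k.\tag{2.2}$$

Here $D_t$ is diagonal, $T_t$ and $B_{tj}$ have no fill, $T_t$ is $\pi_t$-triangular, and

$$\|D_t\|,\ \|B_{tj}\|,\ \|T_t\|,\ \|T_t^{-1}\|\le C.\tag{2.3}$$

The least mean-square relative error of these schemes is

$$\mathcal E=\frac1n\sum_{v=1}^n\ \inf_{x\in\mathcal X(e_v)}\frac{\|x-A^{-1}e_v\|^2}{\|A^{-1}e_v\|^2}.$$

Since the infimum is inside the sum, all entries in (2.2) may depend on $b$.

If $M$ is $\pi$-triangular, $N$ is $(-\pi)$-triangular and neither has fill, then (1.2), started from zero, is an alternating scheme. One may take $C=\max\{1,1/\alpha,\alpha+\|M\|,\alpha+\|N\|\}$. Subject to (2.3), the class also contains the imaginary shifts of [10], variable parameters, SOR, SSOR and iterations with no-fill incomplete factors.

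To state the limiting errors, define functions on $[0,1]$ by $G_0=\hat G_0=1$ and

$$\begin{aligned}G_t(u)&=\theta\int_0^uG_t(w)\,dw+\theta\int_u^1G_{t-1}(w)\,dw,\\ \hat G_t(u)&=\theta\int_0^u\hat G_t(w)\,dw+\theta\int_u^1\hat G_{t-1}(1-w)\,dw.\end{aligned}\tag{2.4}$$

Put $E_k=\int_0^1G_k$ and $\hat E_k=\int_0^1\hat G_k$.

**Lemma 2.1.** *Let $s\in(0,1)$ and $\varphi\in(0,\pi/2)$ be the unique solutions of*

$$\frac{s\ln(1/s)}{1-s}=\theta,\qquad\varphi\cot\varphi=\theta,$$

*and let $\hat s=\cos\varphi$. Then*

$$s^{k+1}\le\theta E_k\le s^k,\qquad\hat s^{k+1}\le\theta\hat E_k\le\hat s^k.$$

*Moreover, $s>\theta^2$ and $\hat s>\theta^{3/2}$. As $\theta\to1$, we have $\ln s/\ln\theta\to2$ and $\ln\hat s/\ln\theta\to3/2$.*

**Proof.** Both defining expressions are strictly monotone with range $(0,1)$. The equation $G(u)-\theta\int_0^uG=h(u)$ has the unique solution $h(u)+\theta\int_0^ue^{\theta(u-w)}h(w)\,dw$. Hence each step of (2.4) is linear and preserves inequalities.

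Direct integration shows that the first recursion maps $f(u)=s^u$ to $sf$. The second maps $\hat f(u)=\cos\varphi u$ to $\hat s\hat f$, since

$$\frac{\theta}{\varphi}\big[\cos\varphi\sin\varphi u+\sin(\varphi-\varphi u)\big]=\cos\varphi\cos\varphi u.$$

From $f\le1\le f/s$ we get $s^kf\le G_k\le s^{k-1}f$, and $\int_0^1f=s/\theta$. The same relations hold with hats. This proves the two-sided bounds.

Jensen's inequality gives $1/\theta=\int_0^1s^{u-1}du>s^{-1/2}$. Next, the derivative of $\sin\varphi\cos^{-1/3}\varphi$ is $\frac23\cos^{2/3}\varphi+\frac13\cos^{-4/3}\varphi$, which exceeds $1$ by the arithmetic-geometric mean inequality. Thus $\sin^3\varphi>\varphi^3\cos\varphi$, that is, $\hat s^2>\theta^3$. The limits follow from $\theta=1-h/2+O(h^2)$ for $s=e^{-h}$, and from $\varphi\cot\varphi=1-\varphi^2/3+O(\varphi^4)$. $\square$

The inverse of a triangular matrix may contain contributions from arbitrarily long paths that return close to their starting point. We next show that these contributions are negligible.

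**Lemma 2.2.** *Given $d$, $C\ge1$ and $\eta>0$, there are $R$ and $g_0$ with the following property. Let the graph have degree $d$ and girth at least $g_0$. Let $T$ be $\pi$-triangular without fill, with $\|T\|,\|T^{-1}\|\le C$. Then each $T^{-1}e_v$ is within $\eta$ of a vector supported on the endpoints of walks from $v$ of length at most $R$ along which $\pi$ is nondecreasing.*

**Proof.** Put $x=T^{-1}e_v$, $Y=I-C^{-2}T^*T$ and $\beta=1-C^{-4}$. Then $\|Y\|\le\beta<1$ and

$$T^{-1}=C^{-2}\sum_{j<m}Y^jT^*+Y^mT^{-1}.$$

So the part of $x$ at distance at least $2m$ from $v$ has norm at most $C\beta^m$. Choose an even $R>0$ with $C\beta^{R/2}\le\eta/2$. Let $r>R$ be even, put $\tau=C\beta^{r/2}$, and take $g_0>2r+3$. The ball of radius $r+1$ about $v$ induces a tree, which we root at $v$.

Let $w$ be a vertex of depth at most $R$ whose parent $u$ satisfies $\pi(w)<\pi(u)$. Let $W$ consist of $w$ and its descendants down to depth $r$, and let $z$ be the restriction of $x$ to $W$. The only edges leaving $W$ are $wu$ and edges between depths $r$ and $r+1$. Since $Tx$ vanishes on $W$ and $T_{wu}=0$,

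$$Tz=T_{uw}x_we_u+f,\qquad\|f\|\le2C\tau.$$

Apply $T^{-1}$ and take the component at $w$. As $(T^{-1})_{wu}=0$, this gives $|x_w|\le2C^2\tau$. Therefore $\|z\|\le C\|Tz\|\le4C^4\tau$.

There are at most $d^{R+1}$ such sets $W$. They contain every vertex of depth at most $R$ for which $\pi$ decreases somewhere on the tree path from $v$. It remains to choose $r$ so that $4C^4d^{R+1}\tau\le\eta/2$. $\square$

Call a word $(v_0,\dots,v_m)$ of vertices *$t$-admissible* if there are integers $1\le t_0\le\dots\le t_m\le t$ such that

$$\pi_{t_i}(v_{i-1})\le\pi_{t_i}(v_i)\quad\text{whenever }t_{i-1}=t_i.$$

No word is $0$-admissible, and *admissible* means $k$-admissible. Deleting letters preserves admissibility. For $m,t\ge1$, the definition gives

$$(v_0,\dots,v_m)\text{ is }t\text{-admissible}\iff(v_0,\dots,v_{m-1})\text{ is }t'\text{-admissible},\tag{2.5}$$

where $t'=t$ if $\pi_t(v_{m-1})\le\pi_t(v_m)$, and $t'=t-1$ otherwise.

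**Lemma 2.3.** *Given $d,C,k$ and $\eta>0$, there are $R$ and $g_0$ such that, for degree $d$, girth at least $g_0$ and any orderings, every $x\in\mathcal X(e_v)$ is within $\eta$ of a vector supported on the endpoints of reduced admissible walks from $v$ of length at most $R$.*

**Proof.** Backtracking steps can be deleted, so it suffices to prove the claim without the word "reduced". We prove it for $x^{(t)}$ and $t$-admissible walks by induction on $t$. All $\|x^{(j)}\|$ are bounded in terms of $C$ and $k$.

On the right of (2.2), replace each $x^{(j)}$, $j<t$, by its approximation of accuracy $\eta/(2kC^2)$, using walks of length at most $R'$. The resulting vector $y$ satisfies $\|T_t^{-1}y-x^{(t)}\|\le\eta/2$. It is supported on $v$, on endpoints of $(t-1)$-admissible walks, and on their neighbours. All these vertices are endpoints of $t$-admissible walks of length at most $R'+1$.

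In particular, $\sum_w|y_w|$ is bounded by a constant $c$ depending only on $d,C,k,\eta$. Apply Lemma 2.2 with accuracy $\eta/(2c)$ to each $T_t^{-1}e_w$. By (2.5), a $t$-admissible walk followed by a $\pi_t$-nondecreasing walk is $t$-admissible. This completes the induction. $\square$

Let $p_m$ be the fraction of all reduced walks of length $m$ that are admissible, and put

$$\Phi=(1-\theta)\sum_{m\ge0}\theta^m(1-p_m).$$

**Lemma 2.4.** *Given $k$ and $\varepsilon>0$, there are $\delta>0$ and $d_0\ge1/\delta$ such that $\Phi\ge E_k-\varepsilon$ for all test matrices of degree $d\ge d_0$ and all $\delta$-fine orderings. Under the same conditions, $|\Phi-E_k|\le\varepsilon$ if the orderings coincide, and $|\Phi-\hat E_k|\le\varepsilon$ if they alternate.*

**Proof.** *Step 1: replacing walks by independent letters.* Refine each $\pi_t$ to a bijection $\sigma_t$ onto $\{1,\dots,n\}$. In the two special cases, take $\sigma_{t+1}=\sigma_t$ and $\sigma_{t+1}=n+1-\sigma_t$, respectively. Let $\mathbf w$ be the word of $kn$ letters that lists the vertices in the order $\sigma_1$, then in the order $\sigma_2$, and so on. Let $p'_m$ be the fraction of the $n^{m+1}$ words $(v_0,\dots,v_m)$ that are subsequences of $\mathbf w$. Define $\Phi'$ like $\Phi$, with $p'_m$ in place of $p_m$.

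Take a positive integer $J\le d$ and set $\delta=1/J$. Give each vertex the $k$ labels $c_t(v)=\lceil J\sigma_t(v)/n\rceil$. Call a word *separated* if $|c_t(v_{i-1})-c_t(v_i)|\ge2$ for all $i,t$. Consecutive letters of a separated word lie in different blocks of every $\pi_t$. Such a word is therefore admissible exactly when it is a subsequence of $\mathbf w$, and its labels decide whether this is so. Each value of $c_t$ is taken at most $2n/J$ times, so a uniformly random word fails to be separated with probability at most $6km/J$.

Let $F$ be the adjacency matrix divided by $d$, and let $\Pi=\mathbf 1\mathbf 1^T/n$. Then $\|F-\Pi\|\le2/\sqrt d$. A simple random walk with uniform starting point has a prescribed sequence of labels with probability

$$n^{-1}\mathbf 1^TP_mFP_{m-1}\cdots FP_0\mathbf 1,$$

where the $P_i$ are coordinate projections. Replacing the factors $F$ by $\Pi$, one at a time, changes this by at most $2m/\sqrt d$ and yields the probability for a uniformly random word.

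There are $J^{k(m+1)}$ label sequences. Conditioning the walk on being reduced changes probabilities by at most $m/d$. Hence

$$|p_m-p'_m|\le\frac{6km}{J}+\frac{4mJ^{k(m+1)}}{\sqrt d}+\frac md.$$

Choose $m_0$ with $\theta^{m_0}\le\varepsilon/4$. Then choose $J$, and finally $d_0\ge J$, so that this bound is at most $\varepsilon/4$ for $m<m_0$. We obtain $|\Phi-\Phi'|\le\varepsilon/2$.

*Step 2: equal orderings minimize $\Phi'$.* This is the extremal property from [9], and we include a proof. For any word $\mathbf a$, let $Z(\mathbf a)$ be the sum of $(\theta/n)^{|\mathbf c|}$ over its distinct subsequences $\mathbf c$, including the empty one, where $|\mathbf c|$ counts letters. Then $Z(\mathbf w)=1+\sum_m\theta^{m+1}p'_m$.

Let $Z_\ell$ be the maximum of $Z$ over words of at most $\ell$ letters, with $Z_\ell=0$ for $\ell<0$. Classify subsequences by their first letter, and match that letter at its first occurrence. Different letters first occur at different positions, so

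$$Z_\ell\le1+\frac\theta n\sum_{j=1}^nZ_{\ell-j}\qquad(\ell\ge0).$$

The values of $Z$ on initial parts of the periodic word $1,\dots,n,1,\dots,n,\dots$ satisfy this recursion with equality. By induction, these words maximize $Z$.

*Step 3: the two special cases.* Let $\zeta_0,\dots,\zeta_m$ be independent and uniform on $(0,1)$, and generate a random word by $\sigma_1(v_i)=\lceil n\zeta_i\rceil$. Order $(0,1)$ by $\pi_t(u)=u$ in the first case, and alternately by $u$ and $1-u$ in the second. Except with probability at most $m/n$, consecutive letters are distinct. The word is then a subsequence of $\mathbf w$ exactly when $(\zeta_0,\dots,\zeta_m)$ is admissible.

By (2.5), conditioning on $\zeta_{m-1}$ shows that the functions

$$u\longmapsto(1-\theta)\sum_{m\ge0}\theta^m\Pr\big[(\zeta_0,\dots,\zeta_m)\text{ is not }t\text{-admissible}\ \big|\ \pi_t(\zeta_m)=u\big]$$

satisfy the respective recursions (2.4), with value $1$ at $t=0$. Thus $\Phi'$ differs from $E_k$, or from $\hat E_k$, by $O(1/n)$. Since $n>d$, enlarging $d_0$ completes the proof. $\square$

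We can now prove the main result.

**Theorem 2.1.** *For every $k\ge1$ and $\varepsilon>0$ there are $\delta>0$ and $d_0\ge1/\delta$ with the following property. For every $d\ge d_0$ and $C\ge1$ there is $g_0$ such that, for every test matrix of degree $d$ and girth at least $g_0$,*

1. *$\mathcal E\ge E_k-\varepsilon$ for all $\delta$-fine orderings $\pi_1,\dots,\pi_k$;*
2. *$\mathcal E\ge\hat E_k-\varepsilon$ for all alternating $\delta$-fine orderings.*

**Proof.** Take $\delta,d_0$ from Lemma 2.4 with accuracy $\varepsilon/2$. Let $(X_m)_{wv}$ be the sum of $X_{v_mv_{m-1}}\cdots X_{v_1v_0}$ over the reduced walks of length $m$ from $v$ to $w$. Since $X_{ij}X_{ji}=1$ on edges,

$$X_0=I,\quad X_1=X,\quad XX_1=X_2+dI,\quad XX_m=X_{m+1}+(d-1)X_{m-1}\quad(m\ge2).$$

For $b=e_v$ and $R\ge1$, put $\xi=\sum_{m=0}^Rq^mX_me_v$. These relations and $Q^2=(d-1)q^2$ give

$$\gamma^{-1}A\xi=(1-q^2)e_v-q^{R+1}X_{R+1}e_v+(d-1)q^{R+2}X_Re_v.$$

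Suppose that the girth exceeds $2R+2$. Then the reduced walks from $v$ of length at most $R+1$ have distinct endpoints. With $\nu=d/(d-1)$, it follows that $\|q^mX_me_v\|^2=\nu\theta^m$ for $1\le m\le R+1$. Setting $\mu=\gamma(1-q^2)$, we get

$$\|\xi-\mu x^\star\|=O(|Q|^R),\qquad\|\xi\|^2=1+\nu\sum_{m=1}^R\theta^m.\tag{2.6}$$

Let $z$ be the part of $\xi$ contributed by admissible walks. The mean of $\|\xi-z\|^2$ over $v$ is $\nu\sum_{m=1}^R\theta^m(1-p_m)$. Therefore

$$\frac1n\sum_v\frac{\|\xi-z\|^2}{\|\xi\|^2}=\frac{\nu}{1-\theta+\nu\theta}\,\Phi+O(\theta^R).\tag{2.7}$$

The factor multiplying $\Phi$ lies in $[1,\nu]$.

Fix $\eta\in(0,1)$, and take $R$ and the girth at least as large as in Lemma 2.3. Every $x\in\mathcal X(e_v)$ is then within $\eta$ of a vector that vanishes on the support of $\xi-z$. Hence $\|\mu x-\xi\|\ge\|\xi-z\|-|\mu|\eta$. Together with (2.6) and (2.7), this yields

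$$\mathcal E\ge\Phi-O(\eta+|Q|^R).$$

Choose $\eta$ small, then $R$ large, and then $g_0$, so that the last term is at most $\varepsilon/2$. Both statements follow from Lemma 2.4. $\square$

**Remark 2.1.** Because the entries may depend on $b$, the bound (2.3) cannot simply be omitted. A solve from the leaves of a spanning tree to its root, followed by a solve in the opposite direction, turns any $e_v$ into a vector with no zero entry. A diagonal matrix then turns that vector into $x^\star$. We do not know whether (2.3) can be omitted for matrices chosen independently of $b$.

The PPS splitting also induces the preconditioner $(\alpha I+M)(\alpha I+N)/(2\alpha)$ [10]. For a fixed preconditioner, no bound on the Krylov coefficients is needed.

**Corollary 2.1.** *Let $\delta,d_0$ be as in Theorem 2.1 with $k=2j$. Fix $d\ge d_0$ and $C\ge1$. For test matrices of degree $d$ and sufficiently large girth, the following holds. Let $\pi$ be $\delta$-fine and let $P=T_1T_2$, where $T_1$ is $\pi$-triangular, $T_2$ is $(-\pi)$-triangular, neither has fill, and $\|T_i^{\pm1}\|\le C$. Then*

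$$\frac1n\sum_v\frac{\operatorname{dist}\big(A^{-1}e_v,\ \mathcal K_j(P^{-1}A,P^{-1}e_v)\big)^2}{\|A^{-1}e_v\|^2}\ge\hat E_{2j}-2\varepsilon,$$

*where $\mathcal K_j(B,r)=\operatorname{span}\{r,Br,\dots,B^{j-1}r\}$.*

**Proof.** Put $B=P^{-1}A$ and $r=P^{-1}e_v$. The numbers $\|B^{\pm1}\|$ and $\|r\|^{-1}$ are bounded by a constant $c$ depending only on $C,\lambda_1,\lambda_2$. Choose $0<\eta\le1/(2c)$ with $4c^2\eta^2\le\varepsilon$. Run the Arnoldi process for $B,r$, producing $y_1,\dots,y_l$, until $l=j$ or $h_{l+1,l}<\eta$.

If $l<j$, the matrix $\tilde B=B-h_{l+1,l}y_{l+1}y_l^*$ leaves $\mathcal K_l$ invariant and satisfies $\|\tilde B^{-1}\|\le2c$. Hence $\tilde B^{-1}r\in\mathcal K_l$ is within $2c\eta\|x^\star\|$ of $x^\star$. In either case, the orthogonal projection $x$ of $x^\star$ onto $\mathcal K_l$ satisfies

$$\|x-x^\star\|^2\le\operatorname{dist}(x^\star,\mathcal K_j)^2+\varepsilon\|x^\star\|^2.$$

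Each Arnoldi vector takes two half-steps:

$$T_1w=Ay_{i-1},\qquad T_2y_i=h_{i,i-1}^{-1}\Big(w-\sum_{m<i}h_{m,i-1}T_2y_m\Big).$$

For $i=1$ these read $T_1w=e_v$ and $T_2y_1=w/\|r\|$. The vector $x=\sum_i(y_i^*x^\star)y_i$ can be produced at half-step $2j$: multiply this sum by $T_2$ and, if $l=j$, substitute the formula for $T_2y_j$. Thus $x\in\mathcal X(e_v)$ for alternating orderings and a constant $C'$ depending only on $C,j,\eta,\lambda_1,\lambda_2$. Apply Theorem 2.1 with $C'$. $\square$

## 3. Two Iterations That Attain the Bound

Colour the graph properly with at most $d+1$ colours and number the vertices colour by colour. Call this injective ordering $\pi$. Write $A=aI+L+U$, where $a=(\lambda_1+\lambda_2)/2$ and $L,U$ are strictly lower and upper triangular. As in Example 4.1 of [10], divide the diagonal equally, and set

$$M=\frac a2I+L,\qquad N=\frac a2I+U,\qquad\alpha=\frac12\sqrt{\lambda_1}\sqrt{\lambda_2}.$$

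If $X_L,X_U$ are the strictly triangular parts of $X$, then

$$\alpha I+M=\gamma(I-qX_L),\qquad\alpha I-N=\gamma(qX_U-Q^2I).\tag{3.1}$$

The same identities hold after interchanging $M$ with $N$ and $X_L$ with $X_U$.

Let $x^{(0)}=x^{(-1)}=0$. The first iteration repeats the first half-step of (1.2):

$$(\alpha I+M)x^{(t)}=(\alpha I-N)x^{(t-1)}+b.\tag{3.2}$$

Here $\pi_t=\pi$ for all $t$. This is SOR with Young's parameter $1+Q^2$.

The second iteration adds a diagonal momentum term to (1.2). For odd $t$ it reads

$$(\alpha I+M)x^{(t)}=(\alpha I-N)x^{(t-1)}+b+\gamma q^2(\Delta_t-I)\big(x^{(t-1)}-x^{(t-2)}\big),\tag{3.3}$$

and for even $t$ the roles of $M$ and $N$ are interchanged. Here $\pi_t=(-1)^{t-1}\pi$. The $i$th entry of the diagonal matrix $\Delta_t$ is the number of neighbours of $i$ that follow $i$ in $\pi_t$.

Since $X_L^{d+1}=X_U^{d+1}=0$ and $\|X_L\|,\|X_U\|\le d$, both iterations satisfy (2.3) with a constant $C_0$ depending only on $d,\lambda_1,\lambda_2$.

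Let $b=e_v$, and give a walk $(v_0,\dots,v_m)$ the weight $q^mX_{v_mv_{m-1}}\cdots X_{v_1v_0}$. Let $z_i^{(t)}$ be the total weight of the reduced $t$-admissible walks from $v$ to $i$, with $z^{(t)}=0$ for $t\le0$. By the colouring, these walks have length less than $t(d+1)$.

**Lemma 3.1.** *The iterates of (3.2) satisfy $\gamma x^{(t)}=\sum_{j\ge0}q^{2j}z^{(t-j)}$. Those of (3.3) satisfy $\gamma x^{(t)}=\sum_{j\ge0}q^{2j}z^{(t-2j)}$.*

**Proof.** Denote the respective sum by $u^{(t)}$. For adjacent $j,i$, let $\psi^{(t)}_{ji}$ be the part of $z_i^{(t)}$ from walks whose last step goes from $j$ to $i$. By (2.5), for $t\ge1$,

$$z_i^{(t)}=b_i+\sum_{j\sim i}\psi^{(t)}_{ji},\qquad\psi^{(t)}_{ji}=qX_{ij}\big(z_j^{(t')}-\psi^{(t')}_{ij}\big),\tag{3.4}$$

where $t'=t$ if $j$ precedes $i$ in $\pi_t$, and $t'=t-1$ otherwise. All quantities vanish for $t\le0$. In the following inductions on $t$, pairs with $t'=t-1$ are treated first.

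For equal orderings, $u^{(t)}=z^{(t)}+q^2u^{(t-1)}$, and we claim that

$$\psi^{(t)}_{ji}=qX_{ij}u_j^{(t')}-q^2u_i^{(t-1)}.$$

For either value of $t'$, the induction hypothesis gives $\psi^{(t')}_{ij}=qX_{ji}u_i^{(t-1)}-q^2u_j^{(t'-1)}$. Substitution in (3.4) proves the claim. Summing over the $d$ neighbours of $i$ yields

$$(I-qX_L)u^{(t)}=b+(qX_U-Q^2I)u^{(t-1)}.$$

By (3.1), this is (3.2) for $u^{(t)}/\gamma$.

For alternating orderings, $u^{(t)}=z^{(t)}+q^2u^{(t-2)}$, and we claim that

$$\psi^{(t)}_{ji}=qX_{ij}u_j^{(t')}-q^2u_i^{(t'-1)}.$$

Now $j$ always precedes $i$ in $\pi_{t'}$. The induction hypothesis gives $\psi^{(t')}_{ij}=qX_{ji}u_i^{(t'-1)}-q^2u_j^{(t'-2)}$, and (3.4) again proves the claim. For odd $t$, summation gives

$$u^{(t)}-q^2u^{(t-2)}=b+qX_Lu^{(t)}+qX_Uu^{(t-1)}-q^2(dI-\Delta_t)u^{(t-1)}-q^2\Delta_tu^{(t-2)}.$$

This is (3.3) for $u^{(t)}/\gamma$. For even $t$, interchange $X_L$ and $X_U$. $\square$

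**Theorem 3.1.** *For every $k\ge1$ and $\varepsilon>0$ there is $d_0$ such that the following holds for each $d\ge d_0$ and all test matrices of degree $d$ and sufficiently large girth. The mean of $\|x^{(k)}-x^\star\|^2/\|x^\star\|^2$ over $b=e_1,\dots,e_n$ is*

1. *within $\varepsilon$ of $E_k$ for the iteration (3.2);*
2. *within $\varepsilon$ of $\hat E_k$ for the iteration (3.3).*

*Thus neither $E_k$ nor $\hat E_k$ can be replaced by a larger number in Theorem 2.1.*

**Proof.** Take $R\ge k(d+1)$ and girth greater than $2R+2$. Then $z^{(k)}$ is the vector $z$ in (2.7). Each $z^{(t)}$ with $t\le k$ is a restriction of $\xi$, so $\|z^{(t)}\|=O(1)$. Since $|q|^2\le1/(d-1)$, Lemma 3.1 gives $\|\mu x^{(k)}-z\|=O(1/d)$. By (2.6) and (2.7), the mean in question equals $\Phi+O(1/d+|Q|^R)$. Lemma 2.4 completes the proof. $\square$

**Remark 3.1.** If $\lambda_1,\lambda_2$ are real, then $\alpha>0$, $N=M^*$ and $M+M^*=A$, so $M,N$ form a PPS splitting. For other segments, $\alpha$ may be complex, and we do not claim that $M,N$ are positive definite.

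**Remark 3.2.** Theorems 2.1 and 3.1 concern a fixed number of half-steps, on matrices whose order is very large and depends on $k,C,\varepsilon$. They rule out better estimates that are independent of the dimension. They do not determine spectral radii, and they do not cover methods with fill.

## 4. Examples

By Lemma 2.1, $E_k>\theta^{2k+1}$ and $\hat E_k>\theta^{(3k+1)/2}$. Take $\varepsilon$ in Theorem 2.1 smaller than both gaps. For every $k$ and $C$ we then obtain a test matrix with the following property. For any $\delta$-fine orderings, some $b=e_v$ satisfies

$$\inf_{x\in\mathcal X(b)}\frac{\|x-x^\star\|}{\|x^\star\|}>\begin{cases}|Q|^{2k+1}&\text{in general},\\ |Q|^{(3k+1)/2}&\text{if the orderings alternate}.\end{cases}\tag{4.1}$$

This is the comparison with Chebyshev steps stated in Section 1.

**Example 4.1.** Let $\lambda_1=1-\mathrm i\sigma$ and $\lambda_2=1+\mathrm i\sigma$, with $\sigma>0$. Then $A=I+S$ is real, with $S$ skew-symmetric and $\|S\|\le\sigma$. The HSS method with $\alpha=1$ terminates in one iteration, because its shifted skew-Hermitian system is (1.1) itself. On the other hand,

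$$\ln\frac1{|Q|}=\ln\frac{1+\sqrt{1+\sigma^2}}{\sigma}\le\frac1\sigma.$$

Fix $C$, and suppose that $k$ half-steps of (2.2), in ordinary orderings independent of $b$, guarantee relative error at most $\tau$ for all such systems. Then (4.1) forces

$$k>\tfrac12\big(\sigma\ln(1/\tau)-1\big).$$

For alternating orderings it forces $k>\frac13\big(2\sigma\ln(1/\tau)-1\big)$. So the shifted skew-Hermitian solve cannot be replaced by a number of such triangular solves that is independent of $\|S\|$.

**Example 4.2.** Let $\lambda_1=1$ and $\lambda_2=\kappa>1$. The test matrices are then Hermitian, and we obtain a statement with no norm restriction.

**Theorem 4.1.** *For every $\kappa>1$ there are arbitrarily large Hermitian matrices $A$, with spectrum in $[1,\kappa]$ and a number of nonzeros per row depending only on $\kappa$, such that*

$$\operatorname{cond}_2(T^{-1}AT^{-*})>\kappa/9$$

*for every nonsingular matrix $T$ without fill that is triangular in some ordinary ordering.*

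**Proof.** We may assume $\kappa\ge9$. Put $r_0=(\sqrt\kappa-3)/(\sqrt\kappa+3)$. Since

$$\frac{1+Q^3}{1-Q^3}=\sqrt\kappa\,\frac{1-Q+Q^2}{1+Q+Q^2}>\frac{\sqrt\kappa}{3},$$

we have $r_0<Q^3=\theta^{3/2}<\hat s$. Choose $j$ with $4\kappa r_0^{2j}<\hat s^{2j+1}/2$. Take $A$ from Corollary 2.1 with $\varepsilon=\hat s^{2j+1}/4$ and $C=\sqrt\kappa$.

Suppose that some $T$ violates the claim. Scale it so that the spectrum of $T^{-1}AT^{-*}$ lies in $[1,\kappa/9]$. Then

$$TT^*\preceq A\preceq(\kappa/9)TT^*,$$

so $\|T\|,\|T^{-1}\|\le\sqrt\kappa$. Corollary 2.1 therefore applies to $P=TT^*$. It bounds the mean-square relative distance from $x^\star$ to $\mathcal K_j$ below by $\hat E_{2j}-2\varepsilon\ge\hat s^{2j+1}/2$.

The standard estimate for preconditioned conjugate gradients gives a vector in $\mathcal K_j$ with relative error at most $2r_0^j$ in the $A$-norm, hence at most $2\sqrt\kappa\,r_0^j$ in the 2-norm. The same mean is thus at most $4\kappa r_0^{2j}$, a contradiction. $\square$
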